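# The Exact Step-Size Threshold for Logarithmic Regret in Gradient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected regret of the stochastic gradient bandit algorithm, that is, REINFORCE with a softmax policy on a $K$-armed bandit. The algorithm converges almost surely for every constant step-size, but its regret can be polynomial. For more than two arms, it was open which step-sizes give logarithmic regret. We answer this question with an explicit critical step-size $\eta^*$, determined by $K$, the reward distribution of the best arm and the mean of the second-best arm. For $\eta<\eta^*$, the regret after $T$ rounds is $\frac{K-1}{K\eta}\ln T+O(1)$. For $\eta\ge\eta^*$, it is $T^{1-\eta^*/\eta+o(1)}$, outside one degenerate family of instances. Over instances with rewards in $[-1,1]$ and gap $\Delta$, the smallest threshold is $(2\Delta+O(\Delta^2))/K$. Finally, we show that a decreasing step-size, chosen without the gap or the horizon, gives regret $O(\omega(T)\ln T)$ for an arbitrarily slowly diverging $\omega$. No non-increasing schedule removes this factor.

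## 1 Introduction

The stochastic gradient bandit (SGB) algorithm (Williams, 1992; Sutton & Barto, 2018) is the simplest policy gradient method that must explore. It has no bonus or regularizer, so its step-size alone determines how much it explores.

Its convergence is well understood. Mei et al. (2023) proved almost sure convergence to the best arm for small constant step-sizes, and Mei et al. (2024) extended this to every constant step-size. Expected regret is harder, because it is sensitive to rare runs in which the best arm is nearly abandoned. Mei et al. (2023) stated a logarithmic bound for step-sizes of order $\Delta^2/K^{3/2}$, but Baudry et al. (2025) identified a gap in the argument (see also Lattimore, 2026b).

For two arms with gap $\Delta$, Baudry et al. (2025) showed that a threshold of order $\Delta$ separates logarithmic from polynomial worst-case regret. For $K$ arms, they showed that the step-size must be $O(\Delta/K)$ to avoid polynomial regret, and left open whether this scaling suffices. Lattimore (2026b) proved regret $O(K\ln K\ln T/\eta)$ for any $K$. That result requires $\eta=O(\Delta^2/(\Delta_{\max}\ln T))$, so the step-size depends on the horizon and the bound grows as $\ln^2T$. Lattimore (2026a) and Jia & Ouyang (2026) analyze a diffusion approximation, for which the latter obtain logarithmic regret with small constant step-sizes.

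Two questions therefore remain for the actual algorithm. *Which step-sizes give logarithmic regret, and how close to logarithmic can one get without knowing the gap?* We answer both.

**Contribution 1**: In Section 3.1, we prove that every constant step-size below an explicit value $\eta^*$ gives logarithmic regret, and we determine the regret up to an additive constant. The main tool is a potential that is a supermartingale for any bounded step-sizes, and whose exponential moments are controlled all the way up to $\eta^*$.

**Contribution 2**: In Sections 3.2 and 3.3, we show that the regret is polynomial above $\eta^*$ and find its exact exponent. This gives the exact worst-case threshold for every $K$ and $\Delta$, and confirms that $\Delta/K$ is the right scaling. We also give a bound with explicit constants.

**Contribution 3**: In Section 4, we show that the price of not knowing the gap is an arbitrarily slowly growing factor, and that every non-increasing schedule must pay such a factor.

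| | Arms | Step-size | Expected regret |
|---|---|---|---|
| Baudry et al. (2025) | $2$ | $\eta\lesssim\Delta$ | $O(\ln T)$ |
| Baudry et al. (2025) | $K$ | $\eta\gtrsim\Delta/K$ | polynomial on some instances |
| Lattimore (2026b) | $K$ | $\eta\asymp\Delta^2/(\Delta_{\max}\ln T)$ | $O(\ln^2T)$ |
| **Theorem 1** | $K$ | $\eta<\eta^*$ | $\frac{K-1}{K\eta}\ln T+O(1)$ |
| **Theorem 2** | $K$ | $\eta\ge\eta^*$ | $T^{1-\eta^*/\eta+o(1)}$ |
| **Theorem 4** | $K$ | $\eta_t=1/\omega(t)$ | $O(\omega(T)\ln T)$ |

*Table 1: Dependence of the regret of SGB on the horizon $T$, for a fixed instance.*

## 2 Problem Setup & Background

An *instance* consists of $K\ge2$ reward distributions $\nu_1,\dots,\nu_K$ on $[-1,1]$, with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. The best arm is unique, and the other arms may be tied. We write $\Delta_a:=\mu_1-\mu_a$, $\Delta:=\Delta_2$ and $\Delta_{\max}:=\Delta_K$.

SGB starts from logits $\theta_1=0\in\mathbb R^K$. In round $t$, it draws $A_t\sim\pi_t:=\mathrm{softmax}(\theta_t)$, observes $Y_t\sim\nu_{A_t}$ and applies the following rule.

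**Update 1** (SGB). $\theta_{t+1}(a)=\theta_t(a)+\eta_tY_t\,(\mathbb 1\{A_t=a\}-\pi_t(a))$ for every arm $a$.

Throughout, the step-sizes are deterministic and positive, and $\bar\eta:=\sup_t\eta_t<\infty$. The instantaneous regret is $r_t:=\sum_a\pi_t(a)\Delta_a$. We define
$$\mathrm{Reg}_T:=\sum_{t=1}^T\mathbb E[r_t],\qquad G_T:=\sum_{t=1}^T\eta_t\,\mathbb E[r_t],\qquad S_T:=1+\sum_{t=1}^T\eta_t .$$

The *critical step-size* $\eta^*$ is defined by
$$\psi(s):=\mathbb E_{Y\sim\nu_1}[e^{-sY}]-1+s\mu_2,\qquad s^*:=\sup\{s>0:\psi(s)<0\},\qquad \eta^*:=\frac{s^*}{K}.$$
The function $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)=-\Delta$. Hence $s^*\in(0,\infty]$, and $\psi$ is negative on $(0,s^*)$ and positive on $(s^*,\infty)$. For example, for Bernoulli rewards with $\mu_2>0$, the value $s^*$ solves $(1-e^{-s})/s=\mu_2/\mu_1$.

We call an instance *degenerate* if two or more arms have mean $\mu_2$ and pay exactly zero with probability one. The logits of such arms remain equal forever. Our upper bounds cover these instances, and only the matching polynomial lower bounds exclude them.

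## 3 Regret with Constant Step-Sizes

We first explain informally where $\eta^*$ comes from. While arm 2 dominates, the best arm's logit behaves like a time-changed compound Poisson process with positive drift. Its Cramér–Lundberg exponent (Asmussen & Albrecher, 2010) is $s^*/\eta$, so it falls to $-x$ with probability about $e^{-s^*x/\eta}$.

Arms $3,\dots,K$ sink to about $-x$ as well, and then almost stop moving. The logits sum to zero, so arm 2 sits at $(K-1)x$ and recovery takes about $e^{Kx}$ rounds. The expected delay is thus finite when $K<s^*/\eta$. The theorems below make this precise. We state them for varying step-sizes, which Section 4 needs.

### 3.1 Below the Threshold

**Theorem 1.** *If $\limsup_t\eta_t<\eta^*$, then there is a constant $C$, depending on the instance and the step-sizes, such that for all $T$,*
$$\Big|\,G_T-\frac{K-1}{K}\ln S_T\Big|\le C .$$
*In particular, a constant step-size $\eta<\eta^*$ gives $\mathrm{Reg}_T=\frac{K-1}{K\eta}\ln T+O(1)$.*

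The proof (Appendix B.1) starts from the regret decomposition of Baudry et al. (2025). For $K>2$, the difficulty is that $\theta_t(a)-\theta_t(1)$ can drift upwards, because pulls of poor arms favor whichever good arm is ahead.

We therefore sum a smoothed positive part of these differences over all arms. Exchanges among the arms above the best arm cancel in this sum, and the arms far below it hardly move. Up to a small error, the sum changes by a multiple of the change in $\theta_t(1)$, and this multiple is at most $K$ in absolute value. A related cancellation appears in the asymptotic analysis of exact policy gradient by Agarwal et al. (2021).

### 3.2 Above the Threshold

**Theorem 2.** *If $\eta_t\to\eta$ with $\eta^*\le\eta<\infty$, then $\mathrm{Reg}_T\le T^{1-\eta^*/\eta+o(1)}$. If the instance is also non-degenerate, then*
$$\lim_{T\to\infty}\frac{\ln\mathrm{Reg}_T}{\ln T}=1-\frac{\eta^*}{\eta}.$$

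The lower bound (Appendix B.2) uses an exponential change of measure under which arm 2 wins. The same arguments determine the lower tail of $\inf_t\pi_t(1)$, the quantity on which gradient-domination analyses of SGB depend.

**Corollary 1.** *If the instance is non-degenerate, $\eta^*<\infty$ and $\eta_t\to\eta>0$, then $\mathbb P(\inf_t\pi_t(1)\le x)=x^{\eta^*/\eta+o(1)}$ as $x\to0$.*

For example, $\mathbb E[\sup_t\pi_t(1)^{-2}]$ is finite if $\eta<\eta^*/2$ and infinite if $\eta>\eta^*/2$.

### 3.3 Guarantees in Terms of the Gap

Minimizing $\eta^*$ over instances gives the exact worst-case threshold.

**Corollary 2.** *Fix $K\ge2$ and $d\in(0,2)$, and let $s_d$ be the unique positive root of $e^s-1-s=d\sinh s$. For a constant step-size $\eta$:*

*(i) if $\eta<s_d/K$, the regret is $O(\ln T)$ on every instance with $\Delta\ge d$;*

*(ii) if $\eta>s_d/K$, the regret is $T^{1-s_d/(K\eta)+o(1)}$ on some instance with $\Delta=d$.*

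*Moreover, $s_d=2d+O(d^2)$ as $d\to0$.*

For step-sizes a constant factor below this threshold, all constants can be made explicit.

**Theorem 3.** *If $\bar\eta\le\Delta/(600K)$, then $G_T\le2\ln S_T+18\,(17K/\Delta)^{K-1}$ for all $T$. In particular, a constant step-size $\eta\le\Delta/(600K)$ gives*
$$\mathrm{Reg}_T\le\frac{2\ln(1+\eta T)+18\,(17K/\Delta)^{K-1}}{\eta}.$$

The additive term is exponential in $K$, so the bound of Lattimore (2026b) can be smaller at moderate horizons. A large term is to be expected here. In the diffusion model, Lattimore (2026a) gives instances with logarithmically many arms on which the regret is linear up to the horizon unless $\eta=O(\Delta^2)$.

## 4 Regret with Decreasing Step-Sizes

The threshold $\eta^*$ is unknown to the learner, but a vanishing step-size eventually falls below it. Lu et al. (2024) split their analysis of decreasing step-sizes at such a crossing time, and we use the same device in Lemma 2. Combined with Theorems 1 and 2, it settles what is achievable without the gap.

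**Theorem 4.** *Fix $K\ge2$.*

*(i) Let $\omega:\mathbb N\to[1,\infty)$ be non-decreasing and unbounded, and set $\eta_t=1/\omega(t)$. For every instance, there is a constant $C$ such that $\mathrm{Reg}_T\le\omega(T)\,(\ln(1+T)+C)$ for all $T$.*

*(ii) For every non-increasing step-size sequence, there is an instance on which $\mathrm{Reg}_T/\ln T\to\infty$.*

For example, the single schedule $\eta_t=1/\ln\ln(t+15)$ gives regret $O(\ln T\ln\ln T)$ on every instance. It uses neither $K$, $\Delta$ nor $T$. The constant $C$ depends on how long the schedule takes to cross $\eta^*$.

## 5 Discussion

We located the step-size at which the regret of SGB changes from logarithmic to polynomial, for any number of arms. We found the leading constant below this threshold, the exponent above it, and the price of not knowing the gap. At $\eta=\eta^*$, our upper bound is only $T^{o(1)}$. The exact order there, the best additive term in Theorem 3, and the case of several optimal arms remain open.

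---

# Supplementary Material

## Organization of the Appendix

- A. Definitions
- B. Proofs in Section 3
- C. Proofs in Section 4
- D. Additional Lemmas

## A Definitions

The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, the step-size sequence and an exponent $p$, but never on $t$ or $T$. We set $\beta:=1-1/K$ and $q_t:=1-\pi_t(1)$, and write $\mathbb E_t$ for expectation given the history before round $t$. We often use $e^z\le1+z+z^2$ for $|z|\le1$.

**One round.** Within a fixed round we drop $t$, and write $\pi_a:=\pi_t(a)$ and $D_a:=\theta_{t+1}(a)-\theta_t(a)$. We have $\Delta q\le r\le2q$. Update 1 gives $\sum_aD_a=0$, $|D_a|\le\eta$ and
$$\mathbb E_tD_a=\eta\pi_a(r-\Delta_a),\qquad \mathbb E_t|D_a|\le2\eta\pi_a,\qquad \mathbb E_tD_a^2\le\eta^2\pi_a(1-\pi_a).\tag{1}$$
Since the logits sum to zero, for all arms $a$ and $b$,
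$$\pi_a\,e^{-\theta(a)}=\Big(\prod_j\pi_j\Big)^{1/K}\le(1-\pi_b)^\beta.\tag{2}$$
Since $\mathbb E_tD_1=\eta\pi_1r$ and $r=\pi_1r+qr$, we also have the decomposition
$$G_T=\mathbb E[\theta_{T+1}(1)]+\sum_{t=1}^T\eta_t\,\mathbb E[q_tr_t].\tag{3}$$

**The potential.** Fix parameters $\lambda$ and $\epsilon$ with
$$0<\lambda\le1,\qquad \lambda\bar\eta\le\Delta/24,\qquad 0<\epsilon\le\Delta/6,\tag{4}$$
and let $M:=2\bar\eta+\ln(K/\epsilon)>0$. Define
$$f(x):=\begin{cases}1/\lambda+x+M,&x\ge-M,\\ e^{\lambda(x+M)}/\lambda,&x<-M,\end{cases}\qquad\qquad \Phi_t:=\sum_{a\ne1}f\big(\theta_t(a)-\theta_t(1)\big).$$
The function $f$ is positive and convex, and $f'(x)=\min\{1,e^{\lambda(x+M)}\}$. In round $t$, let
$$w_a:=f'\big(\theta_t(a)-\theta_t(1)\big),\qquad W:=\sum_{a\ne1}w_a,\qquad J:=\Phi_{t+1}-\Phi_t,\qquad \gamma:=\eta W\pi_1r .$$
We have $f'(x)\ge\min\{1,e^x\}$ and $f(-\infty)=0$. Hence $w_a\ge\pi_a$ and $f(x)\ge\ln(1+e^x)$. Also, $\theta_t(a)-\theta_t(1)\le\ln(1/\pi_1)$. It follows that
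$$q\le W\le K-1,\qquad \ln\frac1{\pi_1}\le\Phi_t\le(K-1)\Big(\frac1\lambda+M+\ln\frac1{\pi_1}\Big).\tag{5}$$

## B Proofs in Section 3

The lemmas used here are stated and proved in Appendix D.

### B.1 Proof of Theorem 1

Let $e_t:=G_t-\beta\ln S_t$, with $e_0=0$, and let $m_T:=\max_{t\le T}|e_t|$. We must show that $m_T$ is bounded.

**Lower bound.** By convexity of the exponential and Lemma 4,
$$e^{G_t/\beta}-e^{G_{t-1}/\beta}\ge e^{G_{t-1}/\beta}\,\eta_t\,\mathbb E[r_t]/\beta\ge c\eta_t .$$
Summing gives $e^{G_T/\beta}\ge\min\{1,c\}\,S_T$, so $e_T\ge-C$.

**Upper bound.** Lemma 2 with $p=1$ bounds the sum in (3) by a constant. Lemma 3 then gives
$$G_T\le C+(K-1)\ln\Big(1+C\sum_{t\le T}\eta_t(\mathbb Eq_t)^\beta\Big).\tag{6}$$
For $u\ge0$ we have $(uS_t)^\beta\le1+uS_t$, that is, $u^\beta\le S_t^{-\beta}+uS_t^{1/K}$. Since $\eta_t\mathbb Eq_t\le(G_t-G_{t-1})/\Delta$,
$$\sum_{t\le T}\eta_t(\mathbb Eq_t)^\beta\le\sum_{t\le T}\eta_tS_t^{-\beta}+\frac1\Delta\sum_{t\le T}(G_t-G_{t-1})S_t^{1/K}.$$
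The first sum on the right is at most $\int_1^{S_T}u^{-\beta}du\le KS_T^{1/K}$. For the second, note that
$$G_t-G_{t-1}=\beta\ln\frac{S_t}{S_{t-1}}+e_t-e_{t-1}\le(1+\bar\eta)\frac{\eta_t}{S_t}+e_t-e_{t-1}.$$
Summation by parts gives $\sum_{t\le T}(e_t-e_{t-1})S_t^{1/K}\le2m_TS_T^{1/K}$. Therefore
$$\sum_{t\le T}\eta_t(\mathbb Eq_t)^\beta\le C(1+m_T)\,S_T^{1/K}.$$
Substituting into (6) gives $e_T\le C+(K-1)\ln(1+m_T)$.

Both bounds hold for every $T$, and $m_T$ is non-decreasing. Hence $m_T\le C+(K-1)\ln(1+m_T)$, which forces $m_T$ to be bounded. For a constant step-size, $G_T=\eta\,\mathrm{Reg}_T$ and $\ln S_T=\ln T+O(1)$. ∎

### B.2 Proof of Theorem 2

The step-sizes are positive and have a positive limit, so $\inf_t\eta_t>0$.

**Upper bound.** Fix $0<p<\eta^*/\eta\le1$. Lemma 3, with $q_t\le1$, gives
$$\sum_{t\le T}\mathbb E[\pi_t(1)r_t]\le C\,\mathbb E[\theta_{T+1}(1)]\le C\ln(1+T).$$
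The remaining part of $r_t$ satisfies
$$q_tr_t\le T^{1-p}\,\pi_t(1)^{1-p}q_tr_t+2\cdot\mathbb 1\{\pi_t(1)\le1/T\}.$$
By Lemma 2, the expected sum over $t\le T$ of each term on the right is at most $CT^{1-p}$. Thus $\mathrm{Reg}_T\le CT^{1-p}$, and we let $p\uparrow\eta^*/\eta$.

**Lower bound.** Fix $p>\eta^*/\eta$. On the event in Lemma 5,
$$\sum_{t\le T}r_t\ge\Delta\sum_{t\le T}\pi_t(2)\ge\Delta(T-C\ln T).$$
Thus $\mathrm{Reg}_T\ge cT^{1-p}$ for large $T$, and we let $p\downarrow\eta^*/\eta$. ∎

### B.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Lemma 2 gives the upper bound $Cx^p$ for every $p<\eta^*/\eta$. For $p>\eta^*/\eta$, the event in Lemma 5 implies $\min_{t\le T}\pi_t(1)\le C\ln T/T$. Fix $\zeta>0$ and take $T=\lceil x^{-1-\zeta}\rceil$. For small $x$, this gives the lower bound $cx^{p(1+\zeta)}$. Now let $p\to\eta^*/\eta$ and $\zeta\to0$. ∎

**Corollary 2.** By convexity, $e^{-sy}\le\cosh s-y\sinh s$ for $y\in[-1,1]$. If $\mu_1\ge\mu_2+d$ and $s\ge0$, then, using $\mu_2\ge-1$,
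$$\psi(s)\le\cosh s-1-d\sinh s-\mu_2(\sinh s-s)\le e^s-1-s-d\sinh s .$$
Equality holds when $\nu_1$ is supported on $\{-1,1\}$ with mean $d-1$ and every other arm always pays $-1$. The right side is therefore the function $\psi$ of a non-degenerate instance. It tends to infinity because $d<2$, so it has a unique positive root $s_d$.

Hence $\eta^*\ge s_d/K$ whenever $\Delta\ge d$, with equality for this instance. Theorems 1 and 2 give (i) and (ii).

Finally, $(e^s-1-s)/\sinh s$ is continuous and positive on $(0,\infty)$, tends to $2$ at infinity, and equals $s/2+O(s^2)$ near zero. This gives $s_d=2d+O(d^2)$. ∎

### B.4 Proof of Theorem 3

Take $\lambda=1$ and $\epsilon=\Delta/6$, which satisfy (4). By Lemma 1, $|J|\le1$ and
$$\mathbb E_te^J\le1+\mathbb E_tJ+\mathbb E_tJ^2\le1-\gamma/4+\gamma/8=1-\gamma/8.$$
By (5), $e^{\Phi_t}\gamma\ge\eta qr$. Thus $\mathbb E_te^{\Phi_{t+1}}\le e^{\Phi_t}-\eta_tq_tr_t/8$. Summing, and using $\bar\eta\le1/600$,
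$$\sum_t\eta_t\mathbb E[q_tr_t]\le8e^{\Phi_1}=8\big(6e^{1+2\bar\eta}K/\Delta\big)^{K-1}\le8\,(17K/\Delta)^{K-1}.$$

By Hölder's inequality,
$$\sum_{t\le T}\eta_t(\mathbb Eq_t)^\beta\le S_T^{1/K}(G_T/\Delta)^\beta\le S_T^{1/K}(1+G_T/\Delta).$$
Since $2e^{\bar\eta}\le3$, Lemma 3 gives
$$\mathbb E[\theta_{T+1}(1)]\le\ln S_T+(K-1)\ln\big(4(1+G_T/\Delta)\big)\le\ln S_T+(K-1)\ln\frac{8K}{\Delta}+\frac{G_T}{2}.$$
The last step uses $\ln(1+u)\le\ln b+u/b$ with $b=2K/\Delta\ge1$. Substitute both estimates into (3), use $(K-1)\ln(8K/\Delta)\le(17K/\Delta)^{K-1}$, and rearrange. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4

(i) Since $\eta_t\to0$, Theorem 1 applies to every instance. The step-sizes are non-increasing and $S_T\le1+T$, so
$$\mathrm{Reg}_T\le G_T/\eta_T\le\omega(T)\,(\ln(1+T)+C).$$

(ii) Let $\eta:=\lim_t\eta_t$. If $\eta>0$, take the extremal instance in the proof of Corollary 2, with $d$ small enough that $s_d/K<\eta$. Theorem 2 gives polynomial regret.

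If $\eta=0$, take any instance. Lemma 4 and Theorem 1 give
$$\mathbb E[r_t]\ge c\,e^{-G_{t-1}/\beta}\ge c/S_{t-1}.$$
Since $S_t=o(t)$, we have $t\,\mathbb E[r_t]\to\infty$. Hence $\mathrm{Reg}_T/\ln T\to\infty$. ∎

## D Additional Lemmas

### D.1 Drift of the Potential

**Lemma 1.** *Under (4), in every round $|J|\le2K\eta$, and:*

*(a) $\mathbb E_tJ\le-\gamma/4$;*

*(b) $\mathbb E_tJ^2\le75K\eta\gamma/\Delta$;*

*(c) $\mathbb E_t|J+(1+W)D_1|\le(6K\lambda\bar\eta+2\epsilon)\,\eta\pi_1$.*

*Proof.* The bound on $|J|$ holds because $f$ is 1-Lipschitz. Let $N:=\{a\ne1:\pi_a<\epsilon\pi_1/K\}$, so that $\pi(N)\le\epsilon\pi_1$. For any other arm $a\ne1$, we have $\theta(a)-\theta(1)\ge-M+2\bar\eta$. Hence $f'=1$ along the whole step for that arm.

Write $J=L+Q$, where $L$ is the first-order term. Using $\sum_aD_a=0$,
$$L:=\sum_{a\ne1}w_a(D_a-D_1)=-(1+W)D_1-\sum_{a\in N}(1-w_a)D_a.\tag{7}$$
The function $\ln f'$ is $\lambda$-Lipschitz, and $2\lambda\bar\eta\le1/6$. Thus $|f'(x+u)-f'(x)|\le2\lambda|u|f'(x)$ for $|u|\le2\bar\eta$, which gives
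$$0\le Q\le\lambda\sum_{a\in N}w_a(D_a-D_1)^2 .$$
For $a\in N$, we have $\pi_a\le\min\{\pi_1,q\}\le2\pi_1q$. By (1), $\mathbb E_t(D_a-D_1)^2\le6\eta^2\pi_1q$. Therefore
$$\mathbb E_tQ\le6\lambda\eta^2W\pi_1q\le\gamma/4.\tag{8}$$

(a) By (8), it suffices to show that $\mathbb E_tL\le-\gamma/2$. If $\pi_1\ge2/3$, this follows from
$$\mathbb E_t(D_a-D_1)\le-\eta(\pi_1-\pi_a)r\le-\eta\pi_1r/2\qquad(a\ne1).$$
If $\pi_1<2/3$, then $r\ge\Delta/3\ge2\epsilon$, and the second expression in (7) gives
$$\mathbb E_tL\le-(1+W)\eta\pi_1r+2\eta\epsilon\pi_1\le-\gamma .$$

(b) By the mean value theorem, $J=\sum_{a\ne1}\tilde w_a(D_a-D_1)$. Here $0\le\tilde w_a\le\min\{1,2w_a\}$, and $\tilde w_a=1$ for $a\notin N$. Let $\|\cdot\|$ be the conditional $L^2$ norm.

If $\pi_1\ge2/3$, we use $\|D_a\|\le\eta\sqrt q$, which holds for every arm. Then $\|J\|\le4W\eta\sqrt q$, so $\mathbb E_tJ^2\le24\eta^2W^2\pi_1q$.

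If $\pi_1<2/3$, then $\pi(N)<1/3<q$. Some arm $a\ne1$ therefore lies outside $N$, and $W\ge1$. Rearranging as in (7),
$$|J|\le(1+2W)|D_1|+\eta\big(\mathbb 1\{A\in N\}+\pi(N)\big).$$
Hence $\|J\|\le(3+2W)\eta\sqrt{\pi_1}\le5W\eta\sqrt{\pi_1}$, so $\mathbb E_tJ^2\le75\eta^2W^2\pi_1q$.

In both cases, the claim follows from $W\le K$ and $q\le r/\Delta$.

(c) By (7), $|J+(1+W)D_1|\le Q+\sum_{a\in N}|D_a|$. Apply (8) and (1). ∎

**Lemma 2.** *Let $p>0$ satisfy $p\limsup_t\eta_t<\eta^*$. Then there is a constant $C$ such that*
$$\sum_{t=1}^\infty\eta_t\,\mathbb E\big[\pi_t(1)^{1-p}q_tr_t\big]\le C\qquad\text{and}\qquad\mathbb P\big(\inf_t\pi_t(1)\le x\big)\le Cx^p\quad\text{for all }x>0 .$$

*Proof.* Choose $s_+\in(0,s^*)$ and $t_0$ such that $pK\eta_t\le s_+$ for all $t\ge t_0$. Let $\kappa:=-\psi(s_+)/s_+>0$. By convexity, $\psi(s)\le-\kappa s$ on $[0,s_+]$.

Set $\delta:=\min\{1/2,\,1/s_+,\,\kappa/(2s_+)\}$. Choose $\lambda$ and $\epsilon$ that satisfy (4) and
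$$e^{2pK\bar\eta}(6K\lambda\bar\eta+2\epsilon)\le\kappa/8 .$$
Consider a round $t\ge t_0$.

**Case 1: $\pi_1\le\delta$.** Let $s:=p(1+W)\eta$, which lies in $[p\eta,s_+]$. Conditioning on the arm pulled,
$$\begin{aligned}\mathbb E_te^{-p(1+W)D_1}-1&=\pi_1\big(\mathbb E_{\nu_1}e^{-sqY}-1\big)+\sum_{a\ne1}\pi_a\big(\mathbb E_{\nu_a}e^{s\pi_1Y}-1\big)\\&\le\pi_1\big(\mathbb E_{\nu_1}e^{-sqY}-1\big)+q\,(s\pi_1\mu_2+s^2\pi_1^2)\\&=\pi_1\psi(sq)+qs^2\pi_1^2\\&\le-\pi_1sq\,(\kappa-s\pi_1)\;\le\;-p\kappa\eta\pi_1/4 .\end{aligned}$$
Both $|J|$ and $(1+W)|D_1|$ are at most $2K\bar\eta$. By Lemma 1(c), replacing $-(1+W)D_1$ with $J$ changes the expectation by at most $p\kappa\eta\pi_1/8$. Since $e^{p\Phi_t}\ge\pi_1^{-p}$,
$$\mathbb E_te^{p\Phi_{t+1}}-e^{p\Phi_t}\le-\frac{p\kappa}{8}\,\eta\,\pi_1^{1-p}.$$

**Case 2: $\pi_1>\delta$.** By (5), $\Phi_t$ is bounded by a constant. We use $e^z\le1+z+z^2e^{|z|}$ together with Lemma 1(a) and (b). This gives a constant $C_0$ with
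$$\mathbb E_te^{p\Phi_{t+1}}-e^{p\Phi_t}\le C_0\gamma .$$

**Combining the cases.** Let $V_t:=e^{p\Phi_t}+4(C_0+1)\Phi_t$, so that $V_t\ge\pi_t(1)^{-p}$. In Case 1, $qr\le2$. In Case 2, $\gamma\ge\delta^p\eta\pi_1^{1-p}qr$. By Lemma 1(a), in both cases
$$\mathbb E_tV_{t+1}\le V_t-c\,\eta_t\,\pi_t(1)^{1-p}q_tr_t .$$
For $t\le t_0$, the logits are bounded by $t_0\bar\eta$, so $V_t$ and $1/\pi_t(1)$ are bounded by constants. Summing the last display proves the first claim. Ville's maximal inequality for the non-negative supermartingale $(V_t)_{t\ge t_0}$ proves the second. ∎

### D.2 Growth of the Logits

**Lemma 3.** *For any bounded step-sizes,*
$$\mathbb E[\theta_{T+1}(1)]\le(K-1)\ln\Big(1+2e^{\bar\eta}\sum_{t\le T}\eta_t(\mathbb Eq_t)^\beta\Big).$$

*Proof.* By (1) and (2), for every arm $a$,
$$\mathbb E_te^{-\theta_{t+1}(a)}-e^{-\theta_t(a)}\le e^{\bar\eta}e^{-\theta_t(a)}\,\mathbb E_t|D_a|\le2e^{\bar\eta}\eta_tq_t^\beta .$$
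Sum over $t$ and use $\mathbb E[q_t^\beta]\le(\mathbb Eq_t)^\beta$. The claim then follows from Jensen's inequality:
$$\mathbb E[\theta_{T+1}(1)]=\sum_{a\ne1}\mathbb E[-\theta_{T+1}(a)]\le\sum_{a\ne1}\ln\mathbb Ee^{-\theta_{T+1}(a)}.\qquad∎$$

**Lemma 4.** *For any bounded step-sizes, $\mathbb E[r_t]\ge c\,e^{-G_{t-1}/\beta}$ for all $t$.*

*Proof.* Let $\alpha:=\min\{1,\Delta\}/\bar\eta$. By (1),
$$\mathbb E_te^{-\alpha D_1}\le1-\alpha\eta\pi_1r+\alpha^2\eta^2\pi_1q\le1 .$$
Thus $\mathbb Ee^{-\alpha\theta_t(1)}\le1$, and the negative part of $\theta_t(1)$ has mean at most $1/\alpha$. By (3), the positive part satisfies $\mathbb E[\theta_t(1)^+]\le G_{t-1}+1/\alpha$.

Some arm $a\ne1$ has $\theta_t(a)\ge-\theta_t(1)/(K-1)$, so $q/\pi_1\ge e^{-\theta_t(1)/\beta}$. Therefore
$$r_t\ge\Delta q\ge\frac\Delta2\min\{1,q/\pi_1\}\ge\frac\Delta2\,e^{-\theta_t(1)^+/\beta}.$$
Take expectations and apply Jensen's inequality. ∎

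### D.3 Probability of a Long Failure

In this subsection, the instance is non-degenerate, $\eta^*<\infty$ and $\eta_t\to\eta>0$. If some arm of mean $\mu_2$ always pays zero, we label it as arm 2. For $a\ne2$, define
$$\psi_a(s):=\mathbb E_{\nu_a}[e^{-sY}]-1+s\mu_2=\mathbb E_{\nu_a}[e^{-sY}-1+sY]+s(\mu_2-\mu_a).$$
Then $\psi_1=\psi$ is positive on $(s^*,\infty)$. For $a\ge3$, non-degeneracy makes $\psi_a$ positive on $(0,\infty)$.

**Lemma 5.** *For every $p>\eta^*/\eta$, there are constants $c$ and $C$ such that for all large $T$,*
$$\mathbb P\Big(\sum_{t\le T}\big(1-\pi_t(2)\big)\le C\ln T\Big)\ge c\,T^{-p}.$$

*Proof.* Choose $\rho_1>s^*/\eta$, $\rho_2=0$ and $\rho_a>0$ for $a\ge3$, such that $\sum_a\rho_a<pK$. For $a\ne2$, we have $\psi_a(\eta\rho_a)>0$, and hence $\psi_a'(\eta\rho_a)>0$ by convexity. By continuity, there is a time $t_1$ after which $\psi_a(\eta_t\rho_a)$ and $\psi_a'(\eta_t\rho_a)$ exceed a positive constant.

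**Step 1: Tilting one round.** Let $u_t:=1-\pi_t(2)$ and $\bar\rho:=\sum_a\pi_a\rho_a=O(u_t)$. Define the bounded variable
$$X_t:=-\sum_a\rho_aD_a=-\eta_tY_t(\rho_{A_t}-\bar\rho).$$
Conditioning on the arm pulled,
$$\begin{aligned}\mathbb E_te^{X_t}&=\sum_{a\ne2}\pi_a\,\mathbb E_{\nu_a}e^{-\eta_t\rho_aY}+\pi_2(1+\eta_t\bar\rho\mu_2)+O(u_t^2)\\&=1+\sum_{a\ne2}\pi_a\psi_a(\eta_t\rho_a)+O(u_t^2).\end{aligned}$$
Similarly, $\mathbb E_t[Y_te^{X_t}]=\mu_2+O(u_t)$. Hence, for $a\ne2$,
$$\begin{aligned}\mathbb E_t[e^{X_t}D_a]&=\eta_t\pi_a\big(\mathbb E_t[Y_te^{X_t}\mid A_t=a]-\mathbb E_t[Y_te^{X_t}]\big)\\&=-\eta_t\pi_a\big(\psi_a'(\eta_t\rho_a)+O(u_t)\big).\end{aligned}$$

Let $\tilde{\mathbb E}_t$ denote expectation under the one-round density $e^{X_t}/\mathbb E_te^{X_t}$. This density is bounded above and below by positive constants. There is thus a $\delta>0$ such that, whenever $t\ge t_1$ and $u_t\le\delta$,
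$$\mathbb E_te^{X_t}\ge1,\qquad \tilde{\mathbb E}_tD_a\le-c\pi_a,\qquad \tilde{\mathbb E}_t|D_a|\le C\pi_a\qquad(a\ne2).\tag{9}$$
Since $D_a^2\le\bar\eta|D_a|$, there is also an $\alpha>0$ such that $\tilde{\mathbb E}_te^{\alpha D_a}\le1$ in these rounds, for all $a\ne2$.

**Step 2: The tilted process.** Choose $B>0$ with $Ke^{-B}\le\delta$ and $Ke^{-\alpha B}\le1/4$. By Lemma 6, there is a time $t_0\ge t_1$ such that the event
$$E_0:=\{\theta_{t_0}(a)\le-2B\text{ for all }a\ne2\}$$
has positive probability. Let $\tau$ be the first $t\ge t_0$ at which $\theta_t(a)>-B$ for some $a\ne2$. For $T\ge\max\{t_0,2\}$, let $\sigma:=\min\{\tau,T+1\}$.

If $t_0\le t<\sigma$, then $\theta_t(2)\ge0$. Hence $u_t\le Ke^{-B}\le\delta$, and (9) applies. Define $\tilde{\mathbb P}$ by its density with respect to $\mathbb P(\cdot\mid E_0)$:
$$\Lambda:=\prod_{t_0\le t<\sigma}\frac{e^{X_t}}{\mathbb E_te^{X_t}}\le\prod_{a\ne2}e^{-\rho_a\theta_\sigma(a)}.\tag{10}$$
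The inequality uses (9) and $\theta_{t_0}(a)\le0$.

For $a\ne2$, the process $e^{\alpha\theta_t(a)}$ stopped at $\sigma$ is a $\tilde{\mathbb P}$-supermartingale. Ville's inequality gives $\tilde{\mathbb P}(\tau\le T+1)\le Ke^{-\alpha B}\le1/4$.

**Step 3: The logits fall slowly.** Let $H:=\tilde{\mathbb E}\sum_{t_0\le t<\sigma}u_t$, so that $H\le T$. We repeat the computation in Lemma 3, using (9) and (2) with $b=2$. Together with Hölder's inequality, this gives, for $a\ne2$,
$$\tilde{\mathbb E}e^{-\theta_\sigma(a)}\le C+C\,\tilde{\mathbb E}\sum_{t_0\le t<\sigma}u_t^\beta\le C+C\,T^{1/K}H^\beta.\tag{11}$$
In particular, the left side is at most $CT$. By (9), $\tilde{\mathbb E}_tD_2\ge cu_t$. Since $\theta_{t_0}(2)\ge0$,
$$cH\le\tilde{\mathbb E}[\theta_\sigma(2)]\le\sum_{a\ne2}\ln\tilde{\mathbb E}e^{-\theta_\sigma(a)}\le C\ln T .$$
Substituting this back into (11) gives $\tilde{\mathbb E}e^{-\theta_\sigma(a)}\le CT^{1/K}\ln T$.

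**Step 4: Changing the measure back.** Let $E$ be the event that $E_0$ holds, $\tau>T+1$, and
$$\sum_{t_0\le t<\sigma}u_t\le C\ln T,\qquad e^{-\theta_\sigma(a)}\le CT^{1/K}\ln T\quad\text{for all }a\ne2 .$$
For a large enough $C$, Markov's inequality shows that each of these $K$ bounds fails with $\tilde{\mathbb P}$-probability at most $1/(2K)$. Hence $\tilde{\mathbb P}(E)\ge1/4$.

On $E$, (10) and $\sum_a\rho_a<pK$ give
$$\Lambda\le(CT^{1/K}\ln T)^{\sum_a\rho_a}\le CT^p .$$
Therefore $\mathbb P(E)\ge\mathbb P(E_0)/(4CT^p)$. On $E$ we have $\sigma=T+1$, and the rounds before $t_0$ add at most $t_0$ to $\sum_tu_t$. This proves the claim. ∎

**Lemma 6.** *For every $B>0$ and all sufficiently large $t_0$, the event $\{\theta_{t_0}(a)\le-2B\text{ for all }a\ne2\}$ has positive probability.*

*Proof.* Let $\underline\eta:=\inf_t\eta_t>0$. Over a fixed number of rounds, all action probabilities are bounded below. It thus suffices to prescribe actions, and reward ranges of positive probability, that force the event.

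**Case 1: $\nu_2([y,1])>0$ for some $y>0$.** Always pull arm 2 and receive a reward of at least $y$. All other logits then share a common value $-z_t\le0$, and
$$z_{t+1}-z_t\ge\underline\eta\,y\,e^{-Kz_t}/K .$$
So $z_t$ exceeds $2B$ after a bounded number of rounds, and stays above it.

**Case 2: arm 2 never pays a positive reward.** Then $\mu_2\le0$. Each $\psi_a$ with $a\ne2$ is positive at some $s>0$, so $\mathbb E_{\nu_a}e^{-sY}>1$ there. Hence there is a $y>0$ with $\nu_a([-1,-y])>0$ for all $a\ne2$.

In each round, pull an arm $a$ with the largest logit among the arms other than 2, and receive a reward of at most $-y$. Then $D_b=v\,(\pi_b-\mathbb 1\{b=a\})$ for some $v\in[\underline\eta y,\bar\eta]$. By induction, arm 2 always has the largest logit, so $\pi_2\ge1/K$.

Let $\alpha:=1/(2K^2\bar\eta)$ and $U_t:=\sum_{b\ne2}e^{\alpha\theta_t(b)}$. Then
$$U_{t+1}-U_t\le e^{\alpha\theta_t(a)}\big(-\alpha v\pi_2+K\alpha^2v^2\big)\le-\frac{\alpha v}{2K}\,e^{\alpha\theta_t(a)}\le-\frac{\alpha\underline\eta y}{2K^2}\,U_t .$$
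Thus $U_t$ decays geometrically, and $U_{t_0}\le e^{-2\alpha B}$ for all large $t_0$. ∎
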